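\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}

\begin{document}
\title{Necessary and sufficient conditions for the asymptotic standard normality of the studentized $R^2$ in multiple linear regression}
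\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the empirical multiple correlation coefficient $\widehat R^2$, studentized by the sandwich estimator of its variance, for i.i.d.\ observations and a fixed number of explanatory variables. We assume only that the variables are square integrable and not collinear, and that the influence function of $R^2$ is not almost surely zero. We prove that this statistic is asymptotically standard normal if and only if the influence function is in the domain of attraction of the normal law and the products of the explanatory variables with the error satisfy an explicit tail condition. Nothing is assumed on the remainder of the delta method: its negligibility is part of the conclusion. We also show that the analogous converse is false for White's statistic for a single regression coefficient.
\end{abstract}

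\section{Introduction}

Consider a real response $Y$ and a vector $X=(X^{(1)},\ldots,X^{(p)})^\top$ of explanatory variables, all of them square integrable. Projecting $Y$ on the affine functions of $X$, we write
$$
Y=\alpha_0+\alpha\cdot X+\varepsilon \qquad\text{and}\qquad R^2=1-\frac{\Var(\varepsilon)}{\Var(Y)} .
$$
No model is involved here: $\varepsilon$ is merely centered and uncorrelated with $X$. Let $\widehat R^2$ be the empirical version of $R^2$, computed from $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$.

Dedecker, Guedj and Taupin \cite{DGT} built a model-free confidence interval for $R^2$, in the spirit of White \cite{W}, from the statistic
$$
T_n=\frac{\sqrt n\,(\widehat R^2-R^2)}{\sqrt{\widehat V_n}} ,
$$
where $\widehat V_n$ is a sandwich estimator of the variance. Their aim was to work under minimal conditions. They proved that $T_n$ is asymptotically $\cN(0,1)$ when all the variables have a moment of order 4 and the limiting variance is positive.

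In this paper we find the minimal conditions. Let $\mathbf M_0$ be the covariance matrix of $X$, supposed invertible, and set
\begin{equation}\label{psichi}
\psi=\frac{(1-R^2)(Y-\E Y)^2-\varepsilon^2}{\Var(Y)},\qquad
\chi=\frac{\mathbf M_0^{-1/2}(X-\E X)\,\varepsilon}{\sqrt{\Var(Y)}} .
\end{equation}
Both variables are centered, and $\psi$ is the influence function of $R^2$. Provided that $\psi$ is not almost surely zero, we prove that $T_n$ is asymptotically $\cN(0,1)$ \emph{if and only if} $\psi$ is in the domain of attraction of the normal law, with norming sequence $b_n$ say, and $n\PP(|\chi|>\sqrt{nb_n})\to0$.

The distribution of $\widehat R^2$ was found by Fisher \cite{F} for Gaussian vectors. Outside this case, the classical results give sufficient conditions. Muirhead \cite{Muir} treats elliptical laws, and Ogasawara \cite{Og} gives an Edgeworth expansion under moments of order 8. Pinelis and Molzon \cite{PM} prove a Berry--Esseen bound for Pearson's coefficient under moments of order 6.

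Necessary conditions are known for studentized \emph{sums}. Gin\'e, G\"otze and Mason \cite{GGM} proved that Student's statistic is asymptotically standard normal exactly for the centered laws in the domain of attraction of the normal law. This answered a question of Logan, Mallows, Rice and Shepp \cite{LMRS}; the other possible limits were found by Chistyakov and G\"otze \cite{CG}. Triangular arrays are treated by Mason \cite{Ma} and by Li, Liu, Shao, Shi and Xu \cite{LLSSX}. The multivariate converse is due to Gin\'e and G\"otze \cite{GG} for symmetric vectors, and to Wang and Zhou \cite{WZ} in general.

These theorems apply to $T_n$ only once the remainder of the delta method is known to be negligible. With two moments, this remainder may be as large as the linear term, both in $\widehat R^2-R^2$ and in $\widehat V_n$. One must then show that several non-Gaussian terms cannot combine into a Gaussian ratio, and the moment identities of \cite{GGM} are no longer available. Our main tool is a singularity. A single observation with a very large value of $\chi$ drives $T_n$ to the value $1/2$, and we prove that the trace it leaves on the limiting distribution cannot be cancelled. This is a nonlinear counterpart of the singularities at $\pm1$ observed in \cite{LMRS} for self-normalized sums with stable limits.

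Section \ref{S2} collects known facts. Section \ref{S3} contains the main theorem, the proof of its easy half, and a reduction to L\'evy processes. The converse is proved in three stages. In Section \ref{S4} we show that the fluctuations of $\widehat R^2$ must decrease polynomially. In Section \ref{S5} we show that they are Gaussian along a subsequence, and in Section \ref{S6} that they remain so. Section \ref{S7} gives two examples.

\section{Known results and notation}\label{S2}

This section recalls the estimator of \cite{DGT} and the classical limit theorems that we need. The letters $C$ and $c$ denote positive constants which may change from line to line.

\subsection{The studentized coefficient}

\begin{Assumption}\label{A1}
The variables $Y,X^{(1)},\ldots,X^{(p)}$ are square integrable, $\Var(Y)>0$, and $\mathbf M_0$ is invertible.
\end{Assumption}

Let $\widehat\alpha_n$ be the least squares estimator of $\alpha$, and $\widehat\varepsilon_i$ the residuals. Let $\widehat{\mathbf M}_0$ and $\widehat\sigma^2$ be the empirical covariance matrix of $X$ and the empirical variance of $Y$. A statistic is set to $0$ when it is not defined. With $\widehat\theta=\widehat{\mathbf M}_0\widehat\alpha_n/\widehat\sigma^2$, the estimator $\widehat V_n$ of \cite{DGT} is the mean of the squares of
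$$
\widehat\theta^{\,\top}\widehat{\mathbf M}_0^{-1}(X_i-\overline X)\widehat\varepsilon_i
+\widehat\sigma^{-2}(Y_i-\overline Y)\,\widehat\alpha_n\cdot\big(X_i-\overline X-\widehat\theta\,(Y_i-\overline Y)\big).
$$
Since $\widehat\alpha_n\cdot\widehat\theta=\widehat R^2$ and $\widehat\alpha_n\cdot(X_i-\overline X)=Y_i-\overline Y-\widehat\varepsilon_i$, this quantity equals $\widehat\psi_i/\widehat\sigma^2$, where $\widehat\psi_i=(1-\widehat R^2)(Y_i-\overline Y)^2-\widehat\varepsilon_i^{\,2}$. Therefore
$$
T_n=\frac{\widehat D_n}{\widehat W_n},\qquad \widehat D_n=n\widehat\sigma^2(\widehat R^2-R^2),\qquad \widehat W_n=\Big(\sum_{i=1}^n\widehat\psi_i^2\Big)^{1/2}.
$$

\subsection{Convergence to L\'evy processes}

Let $Z$ be a L\'evy process with Gaussian covariance $\Gamma$ and L\'evy measure $\nu$. Its quadratic variation is $Q_t=t\Gamma+\sum_{s\le t}\Delta Z_s\Delta Z_s^\top$. For $r>0$, let
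$$
K_Z(r)=r^{-2}\tr\Gamma+\int \big(|z/r|^2\wedge1\big)\,\nu(dz),
$$
and let $\mu_Z(r)$ be the mean at time 1 of the process obtained by removing the jumps of norm larger than $r$. For a random vector $z$, put
$$
\|z\|_n=n\E(|z|^2\wedge1)+n\big|\E(z\mathbf 1_{|z|\le1})\big| .
$$
This is not a norm, but $\|Az\|_n\le C\|z\|_n$ for all matrices $A$ in a bounded set. Let $z_{n,1},z_{n,2},\ldots$ be independent copies of $z_n$. We say that $z_n$ \emph{generates} $Z$, along a given sequence of integers, if $\sum_{i\le n}z_{n,i}$ converges in distribution to $Z_1$. The following facts are standard (see \cite[Chapter 15]{Ka}).

\begin{itemize}
\item[(F1)] If $\|z_n\|_n$ is bounded and $\lim_{r\to\infty}\limsup_n n\PP(|z_n|>r)=0$, then a subsequence of $(z_n)$ generates a L\'evy process.
\item[(F2)] If $z_n$ generates $Z$, then $n\E(|z_n/r|^2\wedge1)\to K_Z(r)$ and $|\mu_Z(1)|\le C\limsup\|z_n\|_n$. Also $n\E f(z_n)\to\int f\,d\nu$ for every bounded continuous $f$ which is $o(|z|^2)$ at $0$. If $m/n\to t$, then $\sum_{i\le m}(z_{n,i},z_{n,i}z_{n,i}^\top)$ converges in distribution to $(Z_t,Q_t)$. The corresponding statements hold for convergent sequences of L\'evy processes.
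\item[(F3)] Let $E$ be a set at positive distance from $0$. The event that $Z$ has exactly one jump in $E$ during $[0,t]$, and that this jump lies in $dz$, has probability $te^{-t\nu(E)}\nu(dz)$. It is independent of the process deprived of its jumps in $E$.
\end{itemize}

\subsection{The linear case}

The next lemma is the L\'evy process form of the theorem of \cite{GGM}; see also \cite{Ma}. We include its short proof, whose idea comes from \cite{GGM}.

\begin{Lemma}\label{linear}
Let $U$ be a real L\'evy process with $Q_1>0$ almost surely. If $U_1/\sqrt{Q_1}$ is standard normal, then $U$ is a multiple of a standard Brownian motion.
\end{Lemma}

\pf{Lemma \ref{linear}}
For $\theta>0$, take the probability with density proportional to $e^{-\theta Q_1}$. Under it, $U_1$ is infinitely divisible with L\'evy measure $e^{-\theta x^2}\nu(dx)$. Its variance is the new mean of $Q_1$, and its mean is $m(\theta)=\mu_U(1)+\int x(e^{-\theta x^2}-\mathbf 1_{|x|\le1})\nu(dx)$. Hence
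$$
0=\E\frac{U_1^2-Q_1}{Q_1}=\int_0^\infty m(\theta)^2\,\E e^{-\theta Q_1}\,d\theta .
$$
So $m=0$ and, after differentiation, $\int x^3e^{-\theta x^2}\nu(dx)=0$ for all $\theta$. Thus $\nu$ is symmetric and $\mu_U(1)=0$. Conditioning on the absolute values of the jumps gives $3=\E(U_1^4/Q_1^2)=3-2\E\big(Q_1^{-2}\sum_{s\le1}(\Delta U_s)^4\big)$, whence $\nu=0$. \qed

\section{A necessary and sufficient condition}\label{S3}

We now state the main result. The following assumption replaces the positivity of the limiting variance in \cite{DGT}. It implies that $0<R^2<1$.

\begin{Assumption}\label{A2}
The variable $\psi$ defined in \eqref{psichi} is not almost surely zero.
\end{Assumption}

For large $n$, define $b_n>0$ and $g_n$ by
$$
n\E\big((\psi/b_n)^2\wedge1\big)=1,\qquad g_n=\sqrt{nb_n}.
$$
The sequence $b_n^2/n=\E(\psi^2\wedge b_n^2)$ is nondecreasing. Recall that $\psi$ is in the domain of attraction of the normal law if and only if $r\mapsto\E(\psi^2\wedge r^2)$ is slowly varying. In that case $b_n$ is regularly varying with index $1/2$, and $b_n^{-1}\sum_{i\le n}\psi_i$ is asymptotically $\cN(0,1)$ (see \cite[Section XVII.5]{Fe}).

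\begin{Theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, the following are equivalent.
\begin{itemize}
\item[(a)] $T_n$ converges in distribution to $\cN(0,1)$.
\item[(b)] $\psi$ is in the domain of attraction of the normal law, and $n\PP(|\chi|>g_n)\to0$.
\end{itemize}
When they hold, $n(\widehat R^2-R^2)=\sum_{i\le n}\psi_i+o_P(b_n)$, and $n\widehat V_n/b_n^2\to1$ in probability.
\end{Theorem}

\begin{Remark}
Condition (a) means that each endpoint of the interval of \cite{DGT} is an asymptotically exact confidence bound, at every level. The theorem shows that this can only happen when the length of the interval is $n^{-1/2}$ times a slowly varying factor. We make no claim under the weaker hypothesis that only $|T_n|$ has the right limit.
\end{Remark}

\begin{Remark}
For $p=1$, the studentized Pearson coefficient equals $\pm T_n(1+o_P(1))$, the sign being that of the true correlation. So the theorem applies to it as well.
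\end{Remark}

\begin{Corollary}\label{cor}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item If $\E\psi^2<\infty$, then (a) holds if and only if $r^{4/3}\PP(|\chi|>r)\to0$. This is the case when $\E Y^4<\infty$ and $\E\varepsilon^4<\infty$.
\item If $\E|X|^4<\infty$, then (a) holds if and only if $r\mapsto\E((Y-\E Y)^4\wedge r^2)$ is slowly varying.
\end{enumerate}
\end{Corollary}

The exponent $4/3$ is familiar from sufficient conditions for $U$-statistics \cite{KB}, where it also serves to make a quadratic term negligible.

\pf{Corollary \ref{cor}}
By H\"older's inequality, $\E|\chi|^{4/3}<\infty$ as soon as $X$ or $\varepsilon$ has a moment of order 4. We always have $g_n\ge cn^{3/4}$, and $g_n/n^{3/4}$ converges if $\E\psi^2<\infty$. This proves Item 1, and the tail condition in Item 2. To finish Item 2, suppose that $Y$ is standardized and that $\E Y^4=\infty$, the other case being clear. For every $\delta>0$ we have $|\psi+R^2Y^2|\le\delta Y^2+C_\delta(1+|X|^2)$. Hence $\E(\psi^2\wedge r^2)\sim\E((R^2Y^2)^2\wedge r^2)$. \qed

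\subsection{Expansion of the statistic}

By affine invariance we assume from now on that $\E Y=0$, $\E X=0$, $\E Y^2=1$ and $\mathbf M_0=I$. With heavy tails, the bias of $\widehat\alpha_n$ may be much larger than its fluctuations. We therefore expand around an arbitrary point $a\in\R^p$. For $s>0$, let
$$
\psi^a=(1-R^2)Y^2-(Y-a\cdot X)^2,\qquad \chi^a=X(Y-a\cdot X),\qquad
z_n(a,s)=\Big(\frac{\psi^a}{ns},\frac{\chi^a}{n\sqrt s}\Big).
$$
Thus $\psi^\alpha=\psi$ and $\chi^\alpha=\chi$. Points of $\R\times\R^p$ are written $z=(x,y)$. If $z_n(a,s)=(x,y)$, then
\begin{equation}\label{shift}
z_n(a+\sqrt s\,u,s)=\big(x+2u\cdot y-(u\cdot X)^2/n,\ y-XX^\top u/n\big).
\end{equation}

\begin{Lemma}\label{expand}
Let $a=a_n$ be a bounded deterministic sequence, and $\widehat u=\widehat\alpha_n-a$. Then
\begin{align*}
\widehat u&=(I+o_P(1))\,\frac1n\sum_{i\le n}\chi_i^a+O_P(1/n),\\
\widehat D_n&=\sum_{i\le n}\psi_i^a+(1+o_P(1))\,n|\widehat u|^2+O_P(1),\\
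\widehat W_n&=\Big(\sum_{i\le n}(\psi_i^a+2\widehat u\cdot\chi_i^a)^2\Big)^{1/2}+o_P\big(n|\widehat u|^2+|\widehat D_n|\big)+O_P(1).
\end{align*}
\end{Lemma}

\pf{Lemma \ref{expand}}
The means $\overline X$ and $\overline Y$ are $O_P(n^{-1/2})$, and $\widehat{\mathbf M}_0\to I$. The first line then follows from the normal equations. The second follows from $\widehat D_n=(1-R^2)n\widehat\sigma^2-\sum\widehat\varepsilon_i^{\,2}$ and Pythagoras' theorem. For the third, we have, uniformly in $i$,
$$
\widehat\psi_i=\psi_i^a+2\widehat u\cdot\chi_i^a-(\widehat u\cdot X_i)^2-(\widehat R^2-R^2)Y_i^2+O_P(n^{-1/2})(1+|X_i|+|Y_i|).
$$
Apply the triangle inequality in $\R^n$. Since $\max_{i\le n}(|X_i|^2+Y_i^2)=o_P(n)$, we have $\sum(|X_i|^4+Y_i^4)=o_P(n^2)$, and the result follows. \qed

\subsection{Admissible L\'evy processes}

For a L\'evy process $Z=(U,S)$ in $\R\times\R^p$ and $t>0$, let
$$
D_t=U_t+|S_t|^2/t,\qquad W_t=(w_t^\top Q_tw_t)^{1/2},\quad\text{where } w_t=(1,2S_t/t).
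$$
By Lemma \ref{expand} and (F2), if $a_n$ is bounded, $ns_n\to\infty$, and $z_n(a_n,s_n)$ generates $Z$, then
\begin{equation}\label{limit}
(\widehat D_m,\widehat W_m)/(ns_n)\longrightarrow(D_t,W_t)\quad\text{in distribution when } m/n\to t>0 .
\end{equation}
We denote by $B$ the process $(U,0)$ in which $U$ is a standard Brownian motion.

\pf{(b)$\Rightarrow$(a) in Theorem \ref{main}}
The sequence $g_n$ is regularly varying with index $3/4\in(1/2,1)$. The tail condition and Karamata's theorem give $n\E(|\chi/g_n|^2\wedge|\chi/g_n|)\to0$, so that $\sum_{i\le n}\chi_i=o_P(g_n)$. Hence $z_n(\alpha,b_n/n)=(\psi/b_n,\chi/g_n)$ generates $B$. Now (a) and the last assertion of the theorem follow from \eqref{limit} and Lemma \ref{expand}. \qed

\medskip

We call $Z$ \emph{admissible} if, for each $t>0$, we have $D_t=NW_t$ for some standard normal variable $N$, defined on an extension of the probability space. No independence is required. Under (a), every process $Z$ arising in \eqref{limit} is admissible. Admissibility is preserved by convergence in distribution. A direct computation shows that it is also preserved by the scalings
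$$
Z\mapsto\big(U_{\lambda t}/b,\ S_{\lambda t}/\sqrt{\lambda b}\big)_{t\ge0}\qquad(\lambda,b>0)
$$
and by the changes of origin
$$
(\cG_uZ)_t=\big(U_t+2u\cdot S_t-t|u|^2,\ S_t-tu\big)\qquad(u\in\R^p).
$$
We shall use twice the following observation:
\begin{equation}\label{sign}
\text{if $Z$ is admissible and $U\ge0$, then $S$ is deterministic.}
\end{equation}
Indeed, otherwise $\PP(D_t>0)\ge\PP(S_t\ne0)\to1$ as $t\to\infty$, whereas $\PP(D_t>0)\le1/2$.

The next lemma explains the role of the value $1/2$. Let $M=1+|Z_1|+\sqrt{\tr Q_1}$. Let $T^z=D^z/W^z$ be the value of $D_1/W_1$ when $(Z_1,Q_1)$ is replaced by $(Z_1+z,Q_1+zz^\top)$.

\begin{Lemma}\label{onejump}
There is an absolute constant $c>0$ such that, if $M+|x|/|y|\le c|y|$,
$$
T^z=\frac12+\frac{y\cdot S_1}{2|y|^2}+\frac{x}{4|y|^2}+O\Big(\frac{M^2+x^2/|y|^2}{|y|^2}\Big).
$$
\end{Lemma}

\pf{Lemma \ref{onejump}}
We have $D^z=|y|^2+2y\cdot S_1+x+O(M^2)$. With $h=2|y|^2+2y\cdot S_1+x\ge|y|^2$, we also have $(W^z)^2=h^2+O(|y|^2M^2)$, so that $W^z=h+O(M^2)$. It remains to divide $D^z-W^z/2=y\cdot S_1+x/2+O(M^2)$ by $W^z$. \qed

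\section{The size of the fluctuations}\label{S4}

Second moments alone give no rate of convergence for $\widehat R^2$. The goal of this section is to deduce a polynomial rate from (a).

\subsection{Admissible processes of linear size}

A jump with $x<0$ and $y\neq0$ disappears from the denominator at a suitable time, while it remains in the numerator. The Gaussian tail of $N$ limits this effect.

\begin{Lemma}\label{plant}
Let $\beta,\rho,c>0$, let $r_k\to0$, and let $c\le H_k=O(\log(1/r_k))$. Let $Z^k$ be admissible processes with $r_kK_{Z^k}(r_k)+|\mu_{Z^k}(r_k)|\le\beta$. Suppose that the L\'evy measure of $Z^k$ gives mass at least $c$ to
$$
E_k=\{\rho\le|y|\le2\rho,\ H_k\le-x/(2|y|)\le2H_k\}.
$$
Then $H_k^2/(1+H_k)\le C_0\beta$ for large $k$, where $C_0$ is an absolute constant.
\end{Lemma}

\pf{Lemma \ref{plant}}
We omit the index $k$, which is taken large. The constants $C$ of this proof are absolute. Put $\Lambda=H^2/(1+H)$, $t_0=\rho/H$ and $\mu_Z(r)=(d,u)$. We may assume that $\Lambda\ge100\beta$. For $z\in E$, let $t(z)$ be the solution of $x+2u\cdot y+2|y|^2/t=0$. Then $0.99H\le|y|/t(z)\le2.01H$, and $[t(z),t(z)+r]\subset[t_0/3,3t_0]$.

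Take $t\in[t(z),t(z)+r]$, and suppose that $z$ is the only jump larger than $r$ during $[0,t]$. Put $\sigma^2=4\beta tr$. By Markov's inequality, with probability at least $1/2$ the rest $Z'$ of the process satisfies $|Z'_t-t(d,u)|\le\sigma$ and $\tr Q'_t\le\sigma^2$. Since $H^3r\to0$, on this event we have $|S_t/t|\le3H$ and $|x+2y\cdot S_t/t|\le CH\sigma$. Hence
$$
W_t\le C(1+H)\sigma,\qquad D_t=-|y|^2/t+t(d+|u|^2)+o(tH^2)\le-tH^2/2 .
$$
This forces $N^2\ge\Lambda^2t_0/(C\beta r)$. The jumps larger than $r$ have rate at most $\beta/r$. Using (F3) and integrating over $t\in[t_0/3,3t_0]$, we get
$$
\frac{c\,r\,t_0}{6}\,e^{-3\beta t_0/r}\le 6t_0\exp\Big(-\frac{\Lambda^2t_0}{2C\beta r}\Big).
$$
Take logarithms, and note that $\log(1/r)=o(t_0/r)$. \qed

\begin{Proposition}\label{nolinear}
Let $Z$ be admissible. Suppose that for each $r\in(0,1]$ there is $u_r\in\R^p$ such that $Z'=\cG_{u_r}Z$ satisfies $rK_{Z'}(r)+|\mu_{Z'}(r)|\le C$, where $C$ does not depend on $r$. Then $Z$ is deterministic.
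\end{Proposition}

\pf{Proposition \ref{nolinear}} Suppose that $Z$ is not deterministic.

\step{Step 1: $u_r$ is bounded.}
The hypothesis gives $\nu(|y|>r)\le C/r$ and
\begin{equation}\label{ur}
u_r=\mu_S(r)+O(1)=-\int_{r<|y|\le1}y\,d\nu+O(1).
\end{equation}
In particular $|u_r|=O(1+\log(1/r))$. Suppose that $|u_{r_k}|\to\infty$ and $u_{r_k}/|u_{r_k}|\to e$. By \eqref{ur}, the support of $\nu$ contains a point with $e\cdot y<0$. On a small neighborhood of this point, $-(x+2u_{r_k}\cdot y)/(2|y|)$ lies in $[H_k,2H_k]$, with $H_k$ proportional to $|u_{r_k}|$. This contradicts Lemma \ref{plant} for $Z^k=\cG_{u_{r_k}}Z$. So $u_r$ is bounded. Consequently $rK_Z(r)+|\mu_Z(r)|$ is bounded on $(0,1]$, and $\Gamma=0$.

\step{Step 2: $\liminf_{r\to0}rK_Z(r)>0$.}
Suppose that $r_k\to0$ and $r_kK_Z(r_k)\to0$. After extracting a subsequence and changing the origin, we may assume that $\mu_Z(r_k)\to(d,0)$. The processes $(Z_{r_kt}/r_k)_t$ converge to $(dt,0)_t$. This limit is admissible, so $d=0$. Lemma \ref{plant} now applies with any $\beta>0$, and gives $\nu(x<0,\,y\ne0)=0$.

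Suppose that $\nu(y=0,\,|x|>c)>0$ for some $c>0$. Consider the event that one such jump, and no other jump larger than $r_k$, occurs before time $r_k$. Its probability is of order $r_k$. Given this event, we have $D_{r_k}=x+o_P(r_k)$ and $W_{r_k}=|x|+o_P(r_k)$, so that $|N|=1+o_P(r_k)$. This is impossible because $N$ has a bounded density.

Thus $x\ge0$ and $y\ne0$ for $\nu$-almost every $z$. As $\mu_Z(r_k)\to0$, the process $U$ is the sum of its jumps, so $U\ge0$. Since $\nu\ne0$, this contradicts \eqref{sign}.

\step{Step 3: conclusion.}
By Steps 1 and 2, a limit point of $(Z_{rt}/r)_t$ as $r\to0$ is an admissible process such that
\begin{equation}\label{cauchy}
c\le rK_Z(r)\le C\quad\text{and}\quad|\mu_Z(r)|\le C\qquad\text{for all } r>0 .
\end{equation}
Among the admissible processes satisfying \eqref{cauchy} for some constants, choose one for which the space $F$ spanned by the jumps of $S$ has minimal dimension. If $F=\{0\}$, a change of origin gives $S=0$, and Lemma \ref{linear} contradicts \eqref{cauchy}. So $F\ne\{0\}$.

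The quantity $rK_{e\cdot S}(r)$ is bounded below over $r>0$ and unit vectors $e\in F$. Otherwise a limit of processes $(Z_{rt}/r)_t$ would satisfy \eqref{cauchy} with a smaller space. By \eqref{cauchy}, the sets $\{|z|>Lr\}$ and $\{|e\cdot y|\le r/L\}$ each contribute at most $C/L$ to $rK_{e\cdot S}(r)$. So, for a large constant $L$,
\begin{equation}\label{shell}
\nu(|e\cdot y|>r/L,\ |z|\le Lr)\ge c/r\qquad\text{for all } r>0 \text{ and all unit } e\in F.
\end{equation}
It follows that $|\E e^{i\theta e\cdot S_t}|\le e^{-ct|\theta|}$. Hence $e\cdot S_t$ has a density $f_{t,e}(v)$ which is continuous in $(e,v)$. Also $e\cdot S$ has unbounded variation, so the support of $f_{t,e}$ is $\R$ \cite[Theorem 24.10]{Sa}. Thus $f_{1/2,e}$ is positive on a dense open set, and $f_{1,e}=f_{1/2,e}*f_{1/2,e}$ is positive everywhere. By compactness, $f_{1,e}(v)\ge c$ for $|v|\le L^2$.

Fix an integer $J$ and let $\delta\to0$. For $1\le j\le J$, put $r_j=L^{-2j}/\delta$ and $E_j=\{|y|>r_j/L,\ |z|\le Lr_j\}$. These sets are disjoint, their total mass tends to $0$, and $\nu(E_j)\ge c\delta L^{2j}$ by \eqref{shell}. By Lemma \ref{onejump}, uniformly in $z\in E_j$,
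$$
\PP(|T^z-1/2|\le\delta)\ge\PP\Big(\Big|\frac{y\cdot S_1}{|y|}+\frac{x}{2|y|}\Big|\le\delta|y|\Big)-o(1)\ge cL^{-2j}-o(1).
$$
Now (F3) gives $\PP(|N-1/2|\le\delta)\ge cJ\delta-o(\delta)$, with $c$ independent of $J$. This is false for large $J$. \qed

\subsection{A polynomial rate}

\begin{Proposition}\label{rate}
Under Assumptions \ref{A1} and \ref{A2}, if (a) holds, there are $C>0$ and $\kappa\in(0,1)$ such that, for large $n$ and all $m\ge n$,
$$
b_m\le C(m/n)^{1-\kappa}b_n\qquad\text{and}\qquad n\E(|\chi/g_n|^2\wedge1)\le C .
$$
\end{Proposition}

\pf{Proposition \ref{rate}}
Let $a_n$ be a coordinatewise median of $\widehat\alpha_n$, so that $a_n\to\alpha$. For large $n$, define $s_n>0$ by $n\E(|z_n(a_n,s_n)|^2\wedge1)=1/4$. By square integrability,
\begin{equation}\label{negl}
n\E\Big(\big((|X|^2+Y^2)/n\big)^2\wedge1\Big)\to0 .
\end{equation}
Hence $s_n\to0$. By Assumption \ref{A2}, $ns_n\to\infty$.

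\step{Step 1.} We claim that, for each $\ell\ge1$ and large $n$,
\begin{equation}\label{median}
\|z_n(a_n,s_n)\|_n\le C,\qquad |a_m-a_n|\le C_\ell\sqrt{s_n}\quad\text{for } n/\ell\le m\le n .
\end{equation}
With probability at least $3/4$, none of the $n$ copies of $z_n(a_n,s_n)$ has norm larger than 1. On this event their sum is $(d_n,u_n)+O_P(1)$, where $(d_n,u_n)$ is $n$ times their truncated mean, and their sum of squares is $O_P(1)$. We apply Lemma \ref{expand}. If $|u_n|\to\infty$ along a subsequence, some coordinate of $\widehat\alpha_n-a_n$ has a given strict sign with probability at least $3/4-o(1)$, which contradicts the choice of $a_n$. So $u_n$ is bounded. If $|d_n|\to\infty$ along a subsequence, then $\widehat W_n=o_P(|\widehat D_n|)$ on the same event, which contradicts (a). This proves the first bound. It implies that $|\widehat\alpha_m-a_n|\le C_\ell\sqrt{s_n}$ with probability larger than $1/2$, and the second bound follows.

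\step{Step 2.} Let $\bar s_n=\max_{m\ge n}s_m$. We claim that, for some integer $\ell\ge2$,
\begin{equation}\label{halve}
\bar s_{\ell n}\le\bar s_n/2\qquad\text{for all large } n .
\end{equation}
Otherwise there are $n_k'\to\infty$ and $n_k\ge kn_k'$ such that $s_m\le2s_{n_k}$ for all $m\ge n_k'$. We work along $n=n_k$, and write $z_n=z_n(a_n,s_n)$. Fix $t>0$ and let $m=\lfloor tn\rfloor$. By \eqref{median}, the vector $(a_m-a_n)/\sqrt{s_n}$ stays bounded, and
\begin{equation}\label{atm}
\|z_m(a_m,s_n)\|_m\le C\qquad\text{for large } k,
\end{equation}
where $C$ does not depend on $t$. By \eqref{shift} and \eqref{negl}, there is then $r=r(t)$ such that $\limsup n\PP(|z_n|>r)\le C/t$. As $t$ is arbitrary, (F1) shows that a subsequence of $z_n$ generates a process $Z$. It is admissible, and $K_Z(1)=1/4$.

For each $t$, let $u_t$ be a limit point of $(a_m-a_n)/\sqrt{s_n}$. By \eqref{shift} and the law of large numbers, $z_m(a_m,s_n)$ generates $((\cG_{u_t}Z)_{tv}/t)_{v\ge0}$ along a subsequence. So \eqref{atm} and (F2) show that $Z$ satisfies the hypothesis of Proposition \ref{nolinear}. This contradicts $K_Z(1)=1/4$.

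\step{Step 3.} Summing \eqref{median} over $n,\ell n,\ell^2n,\ldots$ and using \eqref{halve}, we get $|a_n-\alpha|\le C\sqrt{\bar s_n}$. Let $\bar z_n=z_n(\alpha,\bar s_n)$, and call $n$ \emph{good} if $s_n=\bar s_n$. By \eqref{halve}, each interval $[n,\ell n]$ with $n$ large contains a good integer. By \eqref{shift} and \eqref{negl}, $n\E(|\bar z_n|^2\wedge1)$ is bounded above, and it is bounded below along the good integers. The upper bound at $\ell^jn$ gives
$$
n\PP(|\bar z_n|>\ell^j2^{-j/2})\le C\ell^{-j}\qquad(j\ge0).
$$
So $n\PP(|\bar z_n|>r)\le Cr^{-1-c}$ for $r\ge1$. As $\bar z_n$ is centered, every sequence of good integers has a subsequence along which $\bar z_n$ generates a centered admissible process $Z\ne0$. By \eqref{sign}, $U\ne0$. Therefore $n\E((\psi/(n\bar s_n))^2\wedge1)$ is bounded above, and bounded below along the good integers.

The upper bound at a large multiple of $n$ gives $b_n\le Cn\bar s_n$. The lower bound at a good integer of order $cn$, with $c$ small, gives $b_n\ge cn\bar s_n$. The proposition now follows from \eqref{halve} and the upper bound on $n\E(|\bar z_n|^2\wedge1)$. \qed

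\section{The singularity at one half}\label{S5}

In this section and the next, Assumptions \ref{A1} and \ref{A2} and condition (a) are in force. Let $\cF$ be the set of the laws of the L\'evy processes generated by subsequences of $z_n=(\psi/b_n,\chi/g_n)$. We have to prove that $\cF=\{B\}$. Here we show that $B\in\cF$.

\subsection{The set of limits}

By Proposition \ref{rate}, $n\PP(|z_n|>r)\le Cr^{-1-\kappa/2}$ for $r\ge1$. Hence every subsequence of $(z_n)$ has a further subsequence which generates a process, and $\cF$ is compact. Its elements are centered and admissible. They satisfy $\nu(|z|>r)\le Cr^{-1-\kappa/2}$ for $r\geq1$, and $\E M\le C$.

Suppose that $z_n$ generates $Z$ along a subsequence, and that $m/n\to t>0$. Then $b_m/b_n$ is bounded above and below, and each of its limit points $b$ satisfies $tK_U(b)=1$. So $K_U$ is unbounded, and hence strictly decreasing. Therefore $b_m/b_n\to b(t)$, where $b$ is continuous and $b(1)=1$. With $g(t)=\sqrt{tb(t)}$, we have, for $t>0$ and $\lambda\ge1$,
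\begin{equation}\label{scales}
\begin{gathered}
tK_U(b(t))=1,\qquad tK_S(g(t))\le C,\\
\lambda^{1/2}\le\frac{b(\lambda t)}{b(t)}\le C\lambda^{1-\kappa},\qquad \lambda^{3/4}\le\frac{g(\lambda t)}{g(t)}\le C\lambda^{1-\kappa/2}.
\end{gathered}
\end{equation}
Moreover $z_m$ generates
$$
Z^{(t)}=\big(U_{tv}/b(t),\ S_{tv}/g(t)\big)_{v\ge0},
$$
so that $Z^{(t)}\in\cF$. Letting $t\to0$ in the bound on $K_S$, we see that $S$ has no Gaussian part.

Write $Q^{UU}$, $Q^{US}$, $Q^{SS}$ for the blocks of $Q$. Since $K_U$ is unbounded, $Q_1^{UU}>0$ almost surely for every element of $\cF$. As $\cF$ is compact and $g(t)/b(t)\to0$ when $t\to0$, the ratio $\tr Q_t^{SS}/Q_t^{UU}$ tends to $0$ in probability when $t\to0$. It does so almost surely along a subsequence. Hence, almost surely,
\begin{equation}\label{pos}
(1,u)^\top Q_t(1,u)>0\qquad\text{for all } t>0 \text{ and } u\in\R^p.
\end{equation}
In particular $W_t>0$, and $D_t/W_t$ is standard normal.

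\subsection{Existence of a Gaussian limit}

\begin{Proposition}\label{exists}
The process $B$ belongs to $\cF$.
\end{Proposition}

\pf{Proposition \ref{exists}}
Choose an element of $\cF$ for which the space $F$ spanned by the jumps of $S$ has minimal dimension $q$. If $q=0$, then $S=0$, and this element is $B$ by Lemma \ref{linear}. We suppose that $q\ge1$ and look for a contradiction. Identify $F$ with $\R^q$, and let $\cF_0$ be the set of the elements of $\cF$ for which $S$ takes its values in $F$. It is compact and stable under $Z\mapsto Z^{(t)}$. All the estimates below are uniform over $\cF_0$.

\step{Step 1: characteristic functions.}
Let $\zeta=(\zeta_0,\zeta')\in\R\times\R^q$ be nonzero. The process $\zeta\cdot Z$ is not zero: this follows from \eqref{pos} if $\zeta_0\ne0$, and from the minimality of $q$ otherwise. By compactness and the tail bound on $\nu$, there is $L\ge1$ such that
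\begin{equation}\label{nondeg}
\zeta^\top\Gamma\zeta+\int_{|z|\le L}(\zeta\cdot z)^2\,d\nu\ge c|\zeta|^2 .
\end{equation}
We claim that there is $c_0>0$ such that, for symmetric matrices $\Theta$,
\begin{equation}\label{cf}
\big|\E e^{i\zeta\cdot Z_1+i\tr(\Theta Q_1)}\big|\le e^{-c|\zeta|}\qquad\text{if } |\zeta|\ge1\text{ and }|\Theta|\le c_0(\zeta_0^2+|\zeta|).
\end{equation}
The left side is $e^{-\Phi}$, where $\Phi=\frac12\zeta^\top\Gamma\zeta+\int(1-\cos(\zeta\cdot z+z^\top\Theta z))\,d\nu$. Let $A_t=\mathrm{diag}(b(t),g(t)I)$, and choose $t\le1$ such that $|A_t\zeta|=1/(2L)$. Then $t\Phi$ is the same expression for $Z^{(t)}$, evaluated at $(A_t\zeta,A_t\Theta A_t)$. By \eqref{scales}, we have $ct\le g(t)\le Cb(t)$ and $b(t)^2\le t$. Therefore $t|\zeta|\le C$ and $|A_t\Theta A_t|\le Cb(t)^2|\Theta|\le Cc_0$. If $c_0$ is small, the argument of the cosine is at most 1 in absolute value on $\{|z|\le L\}$. The inequalities $1-\cos v\ge v^2/3$ and $(v+w)^2\ge v^2/2-w^2$, together with \eqref{nondeg}, then give $t\Phi\ge c-Cc_0^2$. This proves \eqref{cf}.

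By \eqref{nondeg} applied to $Z^{(t)}$, we also have $tK_S(g(t))\ge c$. With \eqref{scales}, this gives, for $r>0$ and $\lambda\ge1$,
\begin{equation}\label{KS}
c\lambda^{-4/3}\le\frac{K_S(\lambda r)}{K_S(r)}\le C\lambda^{-1}\qquad\text{and}\qquad\nu(|y|>r)\ge cK_S(r).
\end{equation}
The second assertion follows from the first and from $K_S(\lambda r)\le\lambda^{-2}K_S(r)+\nu(|y|>r)$, with $\lambda$ large.

\step{Step 2: a test function.}
Let $\varphi$ be a smooth even function, nonincreasing on $[0,\infty)$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $\xi\to\infty$ and $\gamma=\kappa/100$, and put
$$
f(v)=\varphi(8v-4)\,e^{i\xi(v-1/2)},\qquad \xi_0=\xi^{1-25\gamma},\qquad\xi_1=\xi^{1-2\gamma},\qquad\xi_2=\xi^{1-\gamma}.
$$
We call a quantity \emph{negligible} if it is $O(\xi^{-j})$ for every $j$. In Steps 2 to 4 the time is 1, and we omit it. Since $T=D/W$ is standard normal, $\E f(T)$ is negligible. We shall compute $\E f(T)$ in another way, up to an error $o(K_S(\xi))$. Note that $K_S(\xi)\ge c\xi^{-4/3}$ by \eqref{KS}.

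Let $t$ be such that $g(t)=\xi$. By \eqref{scales}, $t\ge c\xi$ and $b(t)=\xi\sqrt{b(t)/t}\le C\xi^{1-\kappa/2}$. So $b(t\xi^{\kappa/8})\le\xi_0$ for large $\xi$, and $K_U(\xi_0)\le\xi^{-\kappa/8}/t=o(K_S(\xi))$. By truncation and Chebyshev's inequality,
\begin{equation}\label{Usmall}
\nu(|x|>\xi_0)+\PP(|U|>\xi_0)+\PP(Q^{UU}>\xi_0^2)=o(K_S(\xi)).
\end{equation}

\step{Step 3: the smooth part.} We prove that
\begin{equation}\label{smooth}
\E\big(f(T)\varphi(|S|/\xi_2)\big)=o(K_S(\xi)).
\end{equation}
By \eqref{cf}, $Z_1$ has a bounded density, so $\PP(|D|\le2\xi^{-q-2},|S|\le2\xi_2)=O(\xi^{-2})$. Also $\PP(|Q|>\xi^4)=O(\xi^{-2})$, because $\E M\le C$. In view of \eqref{Usmall}, it suffices to show that $\E G_\Delta(U,S,Q)$ is negligible, uniformly over the dyadic numbers $\Delta\in[\xi^{-q-2},C\xi_2^2]$, where
$$
G_\Delta=f\Big(\frac DW\Big)\Big(\varphi\Big(\frac D\Delta\Big)-\varphi\Big(\frac{2D}\Delta\Big)\Big)
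\varphi\Big(\frac{|S|}{\xi_2}\Big)\varphi\Big(\frac{U}{\xi_0}\Big)\varphi\Big(\frac{Q^{UU}}{\xi_0^2}\Big)\varphi\Big(\frac{|Q|}{\xi^4}\Big).
$$
We regard $G_\Delta$ as a function of free variables $(U,S,Q)$, with $Q$ symmetric and $|Q|$ its Euclidean norm. It is set to $0$ where $W^2\le0$. On its support, $D$ and $W$ are of order $\Delta$. So $G_\Delta$ is smooth, it is supported in a ball of radius $C\xi^4$, and its derivatives of order $j$ are $O(\xi^{Cj})$. Its derivatives of order $j$ with respect to $Q$ alone are
\begin{equation}\label{Qder}
O\Big(\big(1+\xi(1+|S|^2)/\Delta^2\big)^j\Big).
\end{equation}
We locate its Fourier transform $\widehat G_\Delta(\zeta,\Theta)$ by repeated integrations by parts.

Suppose first that $\Delta\le\xi_2$. Then $|S|^2=D-U\le C\xi_2$ on the support. For fixed $(S,Q)$, the function $G_\Delta$ is $e^{i\xi U/W}$ times a function of $U$ whose $j$th derivative is $O((\Delta\wedge\xi_0)^{-j})$. Integrating by parts in $U$, or in an entry of $Q$ with the help of \eqref{Qder}, we see that $\widehat G_\Delta$ is negligible outside the set
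\begin{equation}\label{set1}
|\zeta_0|\ge c\xi/\Delta,\qquad|\Theta|\le\xi^{2-\gamma/2}/\Delta^2 .
\end{equation}

Suppose now that $\Delta>\xi_2$. Then $|S|^2$ is of order $\Delta$ on the support. When $Q$ is nonnegative, the Cauchy--Schwarz inequality gives
$$
2|S\cdot Q^{US}|\le\sqrt{Q^{UU}}\big(W+\sqrt{Q^{UU}}\big)\le C\xi_0\Delta .
$$
So we may multiply $G_\Delta$ by $\varphi(S\cdot Q^{US}/(C\xi_0\Delta))$ without changing its expectation or the bounds above. Write $S=re$ in polar coordinates. On the new support,
$$
r\partial_rD=2D-2U=(2+o(1))D,\qquad r\partial_rW^2=2W^2-2Q^{UU}-4S\cdot Q^{US}=(2+o(1))W^2 .
$$
Hence $r\partial_rT=(1+o(1))T\ge1/5$. The $j$th derivatives in $r$ of $T$ and of the cutoffs are $O(r^{-j})$. Integrating by parts in $r$, or in an entry of $Q$, we see that $\widehat G_\Delta$ is negligible outside the set
\begin{equation}\label{set2}
|\zeta'|\ge c\xi/\sqrt\Delta,\qquad|\Theta|\le\xi^{\gamma/2}(1+\xi/\Delta).
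\end{equation}

On each of the sets \eqref{set1} and \eqref{set2}, we have $|\zeta|\ge c\xi^\gamma$ and $|\Theta|=o(\zeta_0^2+|\zeta|)$. By \eqref{cf}, the characteristic function of $(Z_1,Q_1)$ is negligible there. Moreover, the integral of $|\widehat G_\Delta|$ outside a ball of radius $\xi^C$ is negligible if $C$ is large. Fourier inversion now proves \eqref{smooth}.

\step{Step 4: the singular part.}
Define $\Psi$ by $\E e^{i\theta\cdot S_t}=e^{-t\Psi(\theta)}$, and put $\Psi_y=\Psi(\xi y/(2|y|^2))$. We prove that
\begin{equation}\label{singular}
\E\big(f(T)(1-\varphi(|S|/\xi_2))\big)=\int_{y\ne0}e^{-\Psi_y}\,d\nu+o(K_S(\xi)).
\end{equation}
Let $E=\{|y|>\xi_1\}$. By \eqref{KS}, $\nu(E)\le C\min(\xi^{-1+2\gamma},\xi^{4\gamma}K_S(\xi))$. The process $S$ deprived of its jumps in $E$ has mean $O(1)$ and variance $O(\xi_1)$. By Bernstein's inequality, the probability that its norm exceeds $\xi_2$ is negligible. So, by (F3), the left side of \eqref{singular} equals
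$$
\int_E\E\big(f(T^z)(1-\varphi(|S+y|/\xi_2))\big)\,\nu(dz)+O(\xi^{-2+4\gamma}).
$$
By \eqref{Usmall}, the part $\{|x|>\xi_0\}$ of the domain contributes $o(K_S(\xi))$, both here and on the right side of \eqref{singular}. On the rest of $E$, Lemma \ref{onejump} shows that the integrand differs from $(1-\varphi(|y|/\xi_2))e^{-\Psi_y}$ by at most
$$
C\Big(\frac{\xi\xi_0}{\xi_1^2}+\E\Big(\frac{\xi M^2}{\xi_1^2}\wedge1\Big)+\frac{\E M}{\xi_2}\Big)\le C\big(\xi^{-21\gamma}+\xi^{-1/2+2\gamma}\big).
$$
The integral of this error over $E$ is $O(\xi^{-17\gamma}K_S(\xi)+\xi^{-3/2+4\gamma})=o(K_S(\xi))$. Finally, $\int_{0<|y|\le2\xi_2}|e^{-\Psi_y}|\,d\nu$ is negligible by \eqref{cf}. This proves \eqref{singular}.

\step{Step 5: no cancellation.}
Steps 2 to 4 show that $|\int_{y\neq0}e^{-\Psi_y}d\nu|\le\eta(\xi)K_S(\xi)$ for all $Z\in\cF_0$, where $\eta(\xi)\to0$. Fix $Z\in\cF_0$, and apply this bound to $Z^{(t)}$. After a change of variables and division by $t$, it reads
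\begin{equation}\label{allt}
\Big|\int_{y\ne0}e^{-t\Psi_y}\,d\nu\Big|\le\eta(\xi)\,K_S(\xi g(t))\qquad(t>0).
\end{equation}
The integrand may oscillate, but its integral over $t\in(0,\infty)$ has a positive real part. To use this, fix a large $\xi$ and define $\tau=\tau(y)$ by $g(\tau)=2|y|/\xi$. Then $\tau\Psi_y$ is the exponent of the second component of $Z^{(\tau)}$ at a unit vector. Hence
$$
\re\Psi_y\ge c/\tau,\qquad|\Psi_y|\le C/\tau,\qquad\re(1/\Psi_y)\ge c\tau .
$$
By \eqref{KS} and \eqref{scales}, $cK_S(\xi g(t))\le\nu(\tau>t)\le C/t$. It follows that, for every $t>0$,
$$
\int_{y\ne0}\Big|\frac{e^{-t\Psi_y}-\mathbf 1_{\tau>t}}{\Psi_y}\Big|\,d\nu\le C\int_{y\ne0}\min(t,\tau^2/t)\,d\nu\le C .
$$
Integrate \eqref{allt} over $t\in[1,t_1]$, and put $J=\int_1^{t_1}K_S(\xi g(t))\,dt$. We obtain
$$
\eta(\xi)J\ge c\int_{1<\tau\le t_1}\tau\,d\nu-C\ge c\int_1^{t_1}\nu(\tau>t)\,dt-C\ge cJ-C .
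$$
The constants do not depend on $\xi$ or $t_1$. Choose $\xi$ such that $\eta(\xi)<c/2$. Then $J$ stays bounded as $t_1\to\infty$. But $J\ge c\xi^{-4/3}\log t_1$ by \eqref{KS}, a contradiction. \qed

\section{Rigidity of the Gaussian limit}\label{S6}

It remains to rule out an alternation of Gaussian and non-Gaussian ranges of sample sizes. For $Z\in\cF$, let
$$
\cE(Z)=\int(|x|^3\wedge1)\,d\nu+K_S(1).
$$
By (F2), this function is continuous on $\cF$. It vanishes only at $B$.

\begin{Proposition}\label{rigid}
There is $\beta_0>0$ such that $B$ is the only $Z\in\cF$ with $\sup_{t\le1}\cE(Z^{(t)})\le\beta_0$.
\end{Proposition}

\pf{Proposition \ref{rigid}}
Suppose the contrary. After rescaling, we find $Z^k\in\cF$ such that $\beta_k=\cE(Z^k)$ is positive and tends to 0, and $\cE((Z^k)^{(t)})\le2\beta_k$ for all $t\le1$. Then $Z^k\to B$. For $t\le1$, the L\'evy measure $\nu_k$ of $Z^k$ satisfies
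$$
\int_{|x|\le b(t)}|x|^3\,d\nu_k+\int_{|y|\le g(t)}|y|^2\,d\nu_k\le2\beta_k\,\frac{b(t)^3+g(t)^2}{t}\le4\beta_k\sqrt t .
$$
Since $b(t)$ and $g(t)$ are at least $ct$, we get, for small $\eta>0$,
\begin{equation}\label{small}
\int_{|z|\le\eta}(|x|^3+|y|^2)\,d\nu_k\le C\beta_k\sqrt\eta,\qquad
c\beta_k\le\int\big((|x|^3+|y|^2)\wedge1\big)\,d\nu_k\le C\beta_k .
\end{equation}
We replace $Z^k$ by $\cG_{u_k}Z^k$, where $u_k=\mu_{S^k}(1)\to0$. The new processes are admissible, converge to $B$, and satisfy \eqref{pos} and \eqref{small}. In addition, $\mu_{S^k}(1)=0$.

\step{Step 1: linearization.}
Compactify the half-plane $\{(x,v):v\ge0\}$ by adding a half-circle of directions at infinity. Consider the images of $\nu_k/\beta_k$ under $z\mapsto(x,|y|^2)$. Along a subsequence, they converge vaguely on the compactified half-plane deprived of the origin. By \eqref{small}, the limit $\pi$ is nonzero and integrates $(|x|^3+v)\wedge1$. For $t>0$, put
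$$
m_t=\frac{x+v/t}{\sqrt{t+(x+2v/t)^2}},\qquad\tau_t=\frac{(x+2v/t)^2}{t+(x+2v/t)^2}.
$$
These functions extend continuously to infinity, except in the direction where $x+2v/t=0$. We exclude the countably many $t$ for which this direction is an atom of $\pi$. For a function $f$, let
$$
A_f(x,v)=\E f\big(m_t+\sqrt{1-\tau_t}\,N\big)-\E f(N).
$$
We claim that
\begin{equation}\label{lin}
\int A_f\,d\pi=0\qquad\text{for all smooth even $f$ with compact support.}
\end{equation}

Fix $t$, a smooth function $f$ with compact support, and a small $\eta$ such that $\pi(x^2+v=\eta^2)=0$. Below, $C$ does not depend on $\eta$, while the symbols $O$ and $o$ refer to $k\to\infty$ with $\eta$ fixed. Let $Z'=(U',S')$ be the process $Z^k$ deprived of its jumps larger than $\eta$, and let $T'$ be its ratio $D_t/W_t$. Let $d_k\to0$ and $\sigma_k^2\to1$ be the mean and the variance of $U_1'$.

We first estimate $\E f(T')$. Since $\mu_{S^k}(1)=0$, we have $\E S'_t=O(\beta_k)$. Put $\omega=|S_t'|^2+\tr Q_t'^{SS}$. By \eqref{small},
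$$
\E\omega+\E\big(Q_t'^{UU}-t\sigma_k^2\big)^2\le C\beta_k\sqrt\eta+o(\beta_k).
$$
The denominator of $T'$ differs from $(Q_t'^{UU})^{1/2}$ by at most $C\omega$, and its numerator differs from $U_t'$ by at most $C\omega$. Let $G(u,w)=f(u/\sqrt w)\varphi(4w/t-4)$, a smooth function with compact support. By Markov's inequality,
$$
\big|\E f(T')-\E G(U'_t,Q_t'^{UU})\big|\le C\beta_k\sqrt\eta+o(\beta_k).
$$
The pair $(U',Q'^{UU})$ is a L\'evy process with jumps $(x,x^2)$. By Taylor's formula, its generator applied to a function $h$ differs from $d_k\partial_uh+\sigma_k^2(\frac12\partial_u^2h+\partial_wh)$ by at most $C\|h\|_{C^3}\int_{|z|\le\eta}|x|^3d\nu_k$. Comparing the two semigroups, we obtain
\begin{equation}\label{nojump}
\big|\E f(T')-\E f(N+d_k\sqrt t/\sigma_k)\big|\le C\beta_k\sqrt\eta+o(\beta_k).
\end{equation}

Next, add to $Z'$ one jump $z_k$ such that $(x_k,|y_k|^2)$ converges to a point other than the exceptional direction. The resulting ratio converges in distribution to $m_t+\sqrt{1-\tau_t}\,N$. For a finite limit, this is because $Z'\to B$. For an infinite limit, the numerator and the denominator equal $x_k+|y_k|^2/t$ and $|x_k+2|y_k|^2/t|$, up to $o_P(|x_k|+|y_k|^2)$. Since $\nu_k(|z|>\eta)=O(\beta_k)$, admissibility and (F3) now give
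\begin{equation}\label{decomp}
0=(1+o(1))\big(\E f(T')-\E f(N)\big)+t\beta_k\int_{x^2+v>\eta^2}A_f\,d\pi+o(\beta_k).
\end{equation}
Choosing $f$ with $\E f'(N)\ne0$ in \eqref{nojump} and \eqref{decomp} shows that $d_k=O(\beta_k)$. For even $f$, the shift in \eqref{nojump} thus contributes $O(\beta_k^2)$, and we get $|\int_{x^2+v>\eta^2}A_f\,d\pi|\le C\sqrt\eta$. Near the origin, $m_t^2-\tau_t=O(v)$ and $m_t^4+\tau_t^2=O(x^4+v)$. So, for even $f$,
\begin{equation}\label{taylor}
A_f=\tfrac12(m_t^2-\tau_t)\E f''(N)+O(m_t^4+\tau_t^2)=O(|x|^3+v).
\end{equation}
Letting $\eta\to0$ proves \eqref{lin}.

\step{Step 2: the linearized equation has no nonzero solution.}
Apply \eqref{lin} to $f(w)=\cosh(\theta w)\varphi(w/j)$, and let $j\to\infty$. Near the origin, \eqref{taylor} holds uniformly in $j$. Elsewhere $\pi$ is finite and the convergence is monotone. We find
\begin{equation}\label{cosh}
\int\big(\cosh(\theta m_t)\,e^{-\theta^2\tau_t/2}-1\big)\,d\pi=0\qquad(\theta\ge1).
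\end{equation}
The integrand is at least $-1$, and also at least $\theta^2(m_t^2-\tau_t)/2-\theta^4m_t^4/12$. So its negative part has integral $O(\theta^4)$, uniformly for $t$ in a compact subset of $(0,\infty)$. By \eqref{cosh}, the same is true of its positive part.

Suppose that $\pi$ charges a compact subset of $\{x<0<v\}$, made either of finite points or of directions at infinity. Let $t^*=2v/|x|$. In the first case, for $|t-t^*|\le1/\theta$ we have $\tau_t\le C/\theta^2$ and $|m_t|\ge c$. In the second case, $\tau_t=1$ and $|m_t|\ge c/|t-t^*|$ near $t^*$. In both cases, for large $\theta$, the positive part has integral at least $ce^{c\theta}/\theta$ with respect to $dt\,d\pi$, where $t$ ranges over a fixed compact interval. This contradicts the bound $O(\theta^4)$.

Therefore $x\ge0$ or $v=0$, $\pi$-almost everywhere. At such points, $m_t^2\le\tau_t$ and $\tau_t>0$. So the integrand in \eqref{cosh} is strictly negative, which contradicts $\pi\ne0$. \qed

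\pf{(a)$\Rightarrow$(b) in Theorem \ref{main}}
Let
$$
\cE_n=n\E(|\psi/b_n|^3\wedge1)+n\E(|\chi/g_n|^2\wedge1).
$$
If $z_n$ generates $Z$ along a subsequence, then $\cE_{\lfloor tn\rfloor}\to\cE(Z^{(t)})$ along this subsequence, for each $t>0$. Suppose that $\limsup\cE_n>\beta$ for some $\beta\in(0,\beta_0]$. By Proposition \ref{exists}, $z_n$ generates $B$ along some sequence $n_k'$. Let $n_k$ be the first integer $n>n'_k$ such that $\cE_n>\beta$. Since $B^{(t)}=B$ in distribution, $n_k/n_k'\to\infty$.

Let $Z$ be generated along a subsequence of $(n_k)$. Then $\cE(Z)\ge\beta$, while $\cE(Z^{(t)})\le\beta$ for all $t<1$. Proposition \ref{rigid} gives $Z^{(1/2)}=B$. Hence $Z=B$, which is absurd.

Thus $\cE_n\to0$ and $\cF=\{B\}$. So $b_n^{-1}\sum_{i\le n}\psi_i$ is asymptotically $\cN(0,1)$, and $n\PP(|\chi|>g_n)\to0$. \qed

\section{Examples and related results}\label{S7}

We show that the tail condition cannot be removed from Theorem \ref{main}. We then show that the theorem is not an instance of a general converse for sandwich statistics.

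\subsection{An example where only the tail condition matters}

Take $p=1$. Let $\sigma,\sigma'$ be independent signs with $\PP(\sigma=1)=1/2$ and $\PP(\sigma'=1)=3/4$. Let $A\ge0$ be independent of them, with $\E A=1$. The vector $(Y,X)=\sqrt A\,\sigma\,(1,1-\sigma'/2)$ has $\alpha=1$, $R^2=3/4$ and $\psi=0$, and $|\chi|$ lies between two positive multiples of $A$.

Mix its law, in equal proportions, with the centered Gaussian law having the same covariance. For the mixture, Assumptions \ref{A1} and \ref{A2} hold, and $\psi$ has moments of all orders. By Corollary \ref{cor}, $T_n$ is asymptotically $\cN(0,1)$ if and only if $r^{4/3}\PP(A>r)\to0$. So the interval may be exact although neither $X$ nor $Y$ has a third moment. It may also fail although the influence function has all its moments.

\subsection{White's statistic for one coefficient}

\begin{Proposition}\label{white}
There is a vector $(Y,X^{(1)},X^{(2)})$ satisfying Assumption \ref{A1} for which White's studentized estimator of $\alpha_1$ is asymptotically $\cN(0,1)$, although the influence function of $\alpha_1$ is nonzero and is not in the domain of attraction of the normal law.
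\end{Proposition}

\pf{Proposition \ref{white}}
Let $A_3$ take the value $r_j=\exp(2^j)$ with probability $2^j/r_j^2$, for $j\ge1$, and the value 0 otherwise. Choose $A_1,A_2\ge0$ such that
$$
\E A_1=\E A_3,\qquad\PP(A_1>r)\sim\frac1{r\log^2r},\qquad\E(A_2^2\mathbf 1_{A_2\le r})\sim\log^4r .
$$
Let $\sigma,\sigma'$ be symmetric signs, all these variables being independent. With probability $1/3$ each, let $(Y,X^{(1)},X^{(2)})$ be
$$
\sqrt{A_1}\,(0,\sigma,\sigma),\qquad\sqrt{A_2}\,(\sigma',\sigma/2,\sigma),\qquad\sqrt{A_3}\,(\sigma',0,\sigma).
$$
Then $\alpha=0$ and $\varepsilon=Y$, and $\widetilde X=X^{(1)}-X^{(2)}/2$ is orthogonal to $X^{(2)}$. The influence function of $\alpha_1$ is a multiple of $\widetilde X\varepsilon$, which equals $-\sigma\sigma'A_3/2$ in the third case and 0 otherwise. Its truncated second moment asymptotically doubles at each point $r_j/2$. So it is not in the domain of attraction of the normal law.

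Write $\|\cdot\|$ for the Euclidean norm of the vector of the $n$ sample values of a variable. Truncating $A_3$ at $\sqrt n\log n$ shows that $\sum\widetilde X_i\varepsilon_i$ and $\|\widetilde X\varepsilon\|$ are $O_P(\sqrt{n\log n})$. The variable $X^{(2)}\varepsilon$ is in the domain of attraction of the normal law, with a norming sequence of order $\sqrt n\log^2n$. Hence the estimated coefficients are $O_P(n^{-1/2}\log^2n)$. Truncating $A_1$ at $n/\log^{3/2}n$ gives
$$
\frac1n\sum_{i\le n}\widetilde X_iX_i^{(2)}=-\frac{1+o_P(1)}{6\log n},\qquad\big\|1+|X|^2\big\|=o_P\Big(\frac n{\log n}\Big).
$$
So the residuals of the regression of $X^{(1)}$ on $(1,X^{(2)})$ are $\widehat e_i=\widetilde X_i+\widehat\gamma X_i^{(2)}+O_P(n^{-1/2})$, where $\widehat\gamma\log n$ converges in probability to a positive constant. White's statistic equals $\sum\widehat e_i\varepsilon_i/\|\widehat e\,\widehat\varepsilon\|$. The preceding bounds give
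$$
\sum_{i\le n}\widehat e_i\varepsilon_i=\widehat\gamma\sum_{i\le n}X_i^{(2)}\varepsilon_i+o_P(\sqrt n\log n),\qquad
\|\widehat e\,\widehat\varepsilon\|=|\widehat\gamma|\,\|X^{(2)}\varepsilon\|+o_P(\sqrt n\log n).
$$
The statistic is therefore equal to $\sum X_i^{(2)}\varepsilon_i/\|X^{(2)}\varepsilon\|+o_P(1)$, which is asymptotically $\cN(0,1)$. \qed

\begin{thebibliography}{99}

\bibitem{CG} G.~P. Chistyakov and F. G\"otze (2004). Limit distributions of Studentized means. \emph{Ann. Probab.} 32, 28--77.

\bibitem{DGT} J. Dedecker, O. Guedj and M.~L. Taupin (2024). Asymptotic confidence interval for $R^2$ in multiple linear regression. arXiv:2401.12598.

\bibitem{Fe} W. Feller (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem{F} R.~A. Fisher (1928). The general sampling distribution of the multiple correlation coefficient. \emph{Proc. Roy. Soc. London Ser. A} 121, 654--673.

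\bibitem{GG} E. Gin\'e and F. G\"otze (2004). On standard normal convergence of the multivariate Student $t$-statistic for symmetric random vectors. \emph{Electron. Commun. Probab.} 9, 162--171.

\bibitem{GGM} E. Gin\'e, F. G\"otze and D.~M. Mason (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25, 1514--1531.

\bibitem{Ka} O. Kallenberg (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.

\bibitem{KB} V.~S. Koroljuk and Yu.~V. Borovskich (1994). \emph{Theory of $U$-Statistics}. Kluwer.

\bibitem{LLSSX} X. Li, S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.

\bibitem{LMRS} B.~F. Logan, C.~L. Mallows, S.~O. Rice and L.~A. Shepp (1973). Limit distributions of self-normalized sums. \emph{Ann. Probab.} 1, 788--809.

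\bibitem{Ma} D.~M. Mason (2005). The asymptotic distribution of self-normalized triangular arrays. \emph{J. Theoret. Probab.} 18, 853--870.

\bibitem{Muir} R.~J. Muirhead (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem{Og} H. Ogasawara (2006). Asymptotic expansion and conditional robustness for the sample multiple correlation coefficient under nonnormality. \emph{Comm. Statist. Simulation Comput.} 35, 177--199.

\bibitem{PM} I. Pinelis and R. Molzon (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \emph{Electron. J. Stat.} 10, 1001--1063.

\bibitem{Sa} K. Sato (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem{WZ} S. Wang and W. Zhou (2026). Hotelling's $T^2$ and the generalized domain of attraction of the normal law. arXiv:2611.14977.

\bibitem{W} H. White (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica} 48, 817--838.

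\end{thebibliography}

\end{document}
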